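\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algcompatible,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Loj}{\L ojasiewicz }
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Stochastic Zeroth-order Gradient Descent without Smoothness or Continuity: A Sharp Convergence Threshold and \L ojasiewicz Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Stochastic Zeroth-order Gradient Descent (SZGD),
\[
x_{t+1}=x_t-\eta_t\widehat\nabla f(x_t),\qquad t=1,2,\dots,
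\]
with step size $\eta_t\propto t^{-a}$ and finite difference granularity $\delta_t\propto t^{-b}$, where $0<a<1$ and $b>0$. If $a-b>\frac12$, then almost every bounded run converges to a single critical point, for every locally bounded subanalytic $f$ in dimension at least two. The objective may be discontinuous, and $b$ may be arbitrarily small. For $\nu$-H\"older $f$ the condition relaxes to $a-(1-\nu)b>\frac12$. The constant $\frac12$ is sharp.

We also prove rates for subanalytic objectives of any H\"older order $\nu\in(0,2)$. Near a strict local minimizer with \Loj exponent $\theta>\frac12$, suitably tuned SZGD has error $t^{-\beta^*+o(1)}$ almost surely and in expectation, where $\beta^*=\nu/(2-2\nu(1-\theta))$. Examples show that this exponent is exact. As $\nu\to2$ it tends to the exponent $1/(2\theta-1)$ obtained by Wang and Feng for smooth objectives.
\end{abstract}

\section{Introduction}

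A zeroth-order method sees only values of its objective. It can therefore be run on functions with kinks, cusps or jumps, and these are often the reason for choosing it. Theorems on the convergence of its iterates for nonconvex problems, however, usually assume a Lipschitz gradient.

Such theorems rest on the \Loj inequality \cite{loj}. The main examples of \Loj functions are the continuous subanalytic functions \cite{kurdyka,bdl}. The subanalytic class contains all analytic and all semialgebraic functions, and it requires neither convexity nor continuity.

Wang and Feng \cite{wf} analyzed SZGD on $L$-smooth \Loj functions. They assume that critical points are isolated and that all iterates stay in the \Loj neighborhood of one of them. Their main theorem gives almost sure convergence and, for $\theta\in(\frac12,1)$, the rate $O(t^{1/(1-2\theta)})$ in expectation. Neither of their two test functions is $L$-smooth, and one is not even locally Lipschitz.

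\subsubsection*{Convergence of SZGD}

We consider the same iteration,
\begin{equation}\label{eq:szgd}
x_{t+1}=x_t-\eta_t\widehat g_t,\qquad
\widehat g_t=\frac{n}{2\delta_tk}\sum_{i=1}^k\big(f(x_t+\delta_tv_{t,i})-f(x_t-\delta_tv_{t,i})\big)v_{t,i},
\end{equation}
where $(v_{t,1},\dots,v_{t,k})$ is a fresh uniformly random orthonormal frame in $\R^n$. The parameters are
\begin{equation}\label{eq:sched}
\eta_t=\eta t^{-a},\qquad \delta_t=\delta t^{-b},\qquad \eta,\delta,b>0,\quad 0<a<1 .
\end{equation}
For locally bounded subanalytic $f$ and $n\ge2$ we prove the following.
\begin{itemize}[leftmargin=*]
\item If $\sum_t(\eta_t/\delta_t)^2<\infty$, almost every bounded run converges to a critical point. The function need not be continuous and its critical points need not be isolated.
\item If $f$ is $\nu$-H\"older with $\nu\le1$, it suffices that $\sum_t(\eta_t\delta_t^{\nu-1})^2<\infty$. When this series diverges, a bounded run can wander forever along a circle of minimizers.
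\end{itemize}
Both conditions concern only the variance of the estimator. Its bias need not be summable in any sense.

\subsubsection*{Convergence Rates of SZGD}

Now let $f$ have order $\nu\in(0,2)$ (Definition \ref{def:order}), let $(2-\nu)b\le a$, and let the run stay near a strict local minimizer $x^*$ with \Loj exponent $\theta$.
\begin{itemize}[leftmargin=*]
\item If $0<\beta<\nu b$ and $(2\theta-1)\beta\le1-a$, then $f(x_t)-f(x^*)=O(t^{-\beta})$ and $\|x_t-x^*\|=O(t^{-(1-\theta)\beta})$, almost surely and in expectation.
\item For $\theta>\frac12$, the exponent $\min\{\nu b,\frac{1-a}{2\theta-1}\}$ cannot be improved. Its largest value is
\begin{equation}\label{eq:star}
\beta^*=\frac{\nu}{2-2\nu(1-\theta)},\qquad\text{reached at } b=\beta^*/\nu,\quad a=(2-\nu)b .
\end{equation}
\end{itemize}

\begin{remark}[Summary of contributions]
For subanalytic objectives, we remove smoothness from both halves of the main theorem of \cite{wf}. From the convergence half we also remove continuity and isolation of critical points, and we weaken confinement to boundedness. We use vanishing steps and subanalyticity, so our theorem does not contain the constant-step statement of \cite{wf}. We claim no rate for discontinuous $f$, and our constants are not explicit.
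\end{remark}

\section{Related Works}

Finite difference stochastic approximation goes back to Kiefer and Wolfowitz \cite{kw}. They assumed the variance condition $\sum(\eta_t/\delta_t)^2<\infty$ together with the bias condition $\sum\eta_t\delta_t<\infty$. Flaxman, Kalai and McMahan \cite{fkm} used the fact that spherical estimators are unbiased for the gradient of a ball average. The estimator in \eqref{eq:szgd} is studied in \cite{fw}, and rates for orthogonal directions under the Polyak--\Loj inequality appear in \cite{kozak}. For nonconvex Lipschitz objectives, \cite{lin,rando} bound the cost of finding approximately stationary points of a fixed smoothing. Those bounds do not give convergence of the iterates.

A second line of work applies the \Loj inequality to algorithms, including proximal methods \cite{ab} and stochastic gradient methods \cite{tadic}. Yang, Jiang, Liu and Yue \cite{yang} recently proved almost sure convergence and rates for monotone randomized methods under local inequalities. This covers random subspace descent on smooth definable functions. Without smoothness, SZGD is not monotone.

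For definable Lipschitz functions, limit points of the stochastic subgradient method are critical \cite{ddkl}. Lai and Song \cite{ls} proved convergence of bounded subgradient sequences with steps of order $1/t$. Chzhen and Schechtman \cite{cs} reproved this and obtained stationarity rates. These works concern a fixed Lipschitz function. Here the function is the ball average of $f$, which changes at every step and whose Lipschitz constant may diverge.

The closest work is \cite{wf}, and our proofs borrow several other ideas. Vector fields adapted to a singular function come from Lipschitz stratification \cite{par}, which \cite{ls,cs} brought to subgradient methods. We obtain our fields from a selection theorem \cite{fs}. Time windows are used in \cite{tadic}. Our potential is a time-dependent form of Kurdyka's desingularization \cite{kurdyka}, and the control of moving level sets follows the idea of tame sweeping processes \cite{dd}. Lemma \ref{lem:sum} is a Young estimate \cite{young}. The last-passage argument in Section \ref{sec:proof} is the classical device behind Zygmund's monotonicity criterion.

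\section{Preliminaries}

\subsection{Gradient Estimation}

\begin{definition}\label{def:order}
A function has \emph{order} $0$ if it is locally bounded, order $\nu\in(0,1]$ if it is locally $\nu$-H\"older, and order $\nu\in(1,2)$ if it has a locally $(\nu-1)$-H\"older gradient.
\end{definition}

Let $B(x,\delta)$ be the closed ball, and let $f_\delta(x)$ be the average of $f$ over it. With $v$ uniform on the unit sphere, the conditional mean of $\widehat g_t$ is
\[
g_t=\frac n{\delta_t}\E_v[f(x_t+\delta_tv)v].
\]
Both $\|\widehat g_t\|$ and $\|g_t\|$ are at most $\Gamma_t/2$, where $\Gamma_t:=(n/\delta_t)\osc_{B(x_t,\delta_t)}f$. Write $S_{ij}=\sum_{i\le s<j}\eta_s$.

\begin{proposition}\label{prop:noise}
There is a random time $T_0$, with all moments finite, such that for $T_0\le t\le i<j\le2t$ and every $\Gamma\in[2^{-t},2^t]$ with $\Gamma\ge\max_{i\le s<j}\Gamma_s$,
\[
\Big\|x_j-x_i+\sum_{i\le s<j}\eta_sg_s\Big\|^2\le4(\log t)^2\eta_t\Gamma^2S_{ij}.
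\]
\end{proposition}

\begin{proof}
For each integer $|l|\le t$, apply Azuma's inequality to the coordinates of
$\sum_{i\le s<j}\eta_s(\widehat g_s-g_s)\mathbf 1\{\Gamma_s\le2^l\}$.
The norm of this sum exceeds $2^l(\log t)\sqrt{\eta_tS_{ij}}$ with probability at most $2n\exp(-(\log t)^2/(2n))$. A union bound over $i,j,l$ still decays faster than every power of $t$. Let $T_0$ be one more than the last $t$ with a violation, and take $l=\lceil\log_2\Gamma\rceil$.
\end{proof}

\subsection{\Loj Functions}

\begin{definition}
A continuous $f$ has \Loj exponent $\theta\in[0,1)$ at $x^*$ if $|f(x)-f(x^*)|^\theta\le C\|g\|$ for all $x$ near $x^*$ and all limiting subgradients $g\in\partial f(x)$.
\end{definition}

Every continuous subanalytic function has such an exponent \cite{bdl}. For arbitrary $f$, we call $\bar x$ \emph{critical} if no vector $d$ satisfies $f(x+sd)\ge f(x)+s$ for all $x$ near $\bar x$ and all small $s>0$. This is Clarke criticality when $f$ is locally Lipschitz, and it means $\nabla f(\bar x)=0$ when $f$ is $C^1$.

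\emph{Definable} means definable in the o-minimal structure $\R_{\rm an,exp}$. A locally bounded function with subanalytic graph is globally subanalytic, hence definable, on each ball. We use cell decomposition, definable choice and uniform finiteness freely \cite{vdm}, along with the following facts. Here $\gamma\in(0,1)$.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{F:var} In a uniformly bounded definable family of curves $\phi$, the set where $\|\phi'\|>L\|\phi\|^\gamma$ has measure at most $C/L$. Indeed, the variation of $|\phi_i|^{1-\gamma}$ is uniformly bounded for each coordinate $\phi_i$.
\item\label{F:germ} If $\phi$ is a bounded definable curve near $+\infty$, then $\|\phi'\|$ is integrable and eventually nonincreasing. Hence $t\phi'(t)\to0$. Iteration gives $t^j\phi^{(j)}(t)\to0$ for $j\ge1$, and applying this to $|\phi_i|^{1-\gamma}$ gives $t\|\phi'\|\le o(1)\|\phi\|^\gamma$.
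\item\label{F:pui} A globally subanalytic curve satisfies $\eps\|\phi'(\eps)\|=O(\|\phi(\eps)\|)$ as $\eps\downarrow0$, by Puiseux expansion.
\item\label{F:int} Parametrized integrals of globally subanalytic functions are definable \cite{clr}.
\item\label{F:ms} If $A$ is definable, $(p_m)$ is any sequence and $\mathcal U$ is an ultrafilter on $\mathbb N$, then $\{z:(p_m,z)\in A\text{ for $\mathcal U$-almost all }m\}$ is definable \cite{ms}.
\end{enumerate}

\begin{theorem}[{\cite[Theorem 1.1]{fs}}]\label{thm:fs}
Assign a nonempty compact convex subset of $\R^d$ to each point of a metric space. If every set of at most $2^d$ points admits an $L$-Lipschitz selection, then the whole space admits a $C_dL$-Lipschitz selection.
\end{theorem}

We apply this with the metrics $\|p-p'\|$ and $\|p-p'\|^\gamma$. When needed, we extend the selection coordinatewise to the ambient space, at the cost of a dimensional factor.

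\begin{proposition}\label{prop:smooth}
Let $f$ be subanalytic of order $\nu$, with $n\ge2$ if $\nu=0$. Put $F(x,t)=f_{\delta_t}(x)$ for real $t$. For $x$ in a fixed ball and $t$ large, $F$ is definable and $C^1$, $g_t=\nabla F(x_t,t)$, and
\[
\|\nabla F\|\le C\delta_t^{-(1-\nu)_+},\qquad|\partial_tF|\le C/t .
\]
If $\nu>0$, then $g_t$ is the average of $\nabla f$ over $B(x_t,\delta_t)$, and the average of $\|\nabla f\|$ there is at most $C\Gamma_t$.
\end{proposition}

\begin{proof}
Definability is \ref{F:int}. The identities
\[
\nabla f_\delta(x)=\tfrac n\delta\E_v[f(x+\delta v)v],\qquad
\partial_\delta f_\delta(x)=\tfrac n\delta\big(\E_v f(x+\delta v)-f_\delta(x)\big)
\]
hold for continuous $f$. By mollification they hold in the sense of distributions for bounded $f$.

Within a ball, the discontinuity set of $f$ has dimension less than $n$. For $n\ge2$, distinct spheres overlap in surface measure zero. So only countably many spheres meet this set in dimension $n-1$. They form a definable family, and hence are finitely many. For small $\delta$ the right-hand sides above are therefore continuous, by dominated convergence. This proves the claims on $F$.

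If $f$ is continuous, then on each chord parallel to an axis it is absolutely continuous, with boundedly many monotone pieces. Integration along these chords gives the last claim.
\end{proof}

\subsection{Descent over Windows}

Our substitute for the descent lemma is deterministic. Fix $\alpha\in(0,\frac12]$ and $\gamma=1-\alpha/10$, so that $\alpha(1+\gamma)>1-\gamma$.

\begin{definition}\label{def:path}
A \emph{$q$-path} of a function $G(x,\tau)$ consists of points $x_0,\dots,x_N$, positive weights $\eta_0,\dots,\eta_{N-1}$ within a factor $2$ of each other, a radius $\ell\ge0$, and probability measures $\pi_j$ on $B(x_j,\ell)$. We allow $\ell>0$ only if $G$ does not depend on $\tau$. The function $G$ must be $C^1$ near $(z,j/N)$ for $\pi_j$-almost all $z$. With $y_j=G(x_j,j/N)$ and $g_j=\int\nabla G(z,j/N)\,d\pi_j(z)$, we require
\begin{enumerate}[label=\textup{(P\arabic*)},leftmargin=*]
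\item $|y_{j+1}-y_j|\le q$ and $\|x_{j+1}-x_j\|^2\le q\eta_j$;
\item $\|x_j-x_i+\sum_{i\le s<j}\eta_sg_s\|^2\le qS_{ij}$ for $i<j$;
\item $|G(\cdot,j/N)-y_j|\le q$ on $B(x_j,\ell)$, and $(\ell+\sqrt{q\eta_j})\int\|\nabla G\|\,d\pi_j\le q$.
\end{enumerate}
\end{definition}

For such a path, a sequence of vectors $(u_j)$ and $r>0$, put $S=S_{0N}$ and
\[
D_{ij}=y_j-y_i+\frac{\|x_j-x_i\|^2}{2S_{ij}},\qquad
[u]_r=\max_{i\ne j}\frac{\|u_i-u_j\|}{(\|x_i-x_j\|/r+|i-j|/N)^\gamma}.
\]

\begin{theorem}\label{thm:descent}
For every definable family of functions there is $\sigma\in(0,1)$ with the following property. Consider a $q$-path of a member $G$, let $qN^\alpha\le\sigma h$, and put $r=\sqrt{hS}$. Suppose that some vectors $W_j$ satisfy
\begin{equation}\label{eq:frame}
\|W_j\|\le\sigma r,\qquad[W]_r\le\sigma r,\qquad\int|\partial_\tau G+\ip{W_j}{\nabla G}|\,d\pi_j\le\sigma h .
\end{equation}
Then $D_{ij}\le\frac h2\big(\frac{j-i}N\big)^\alpha$ for all $i<j$. In particular, if $G$ does not depend on $\tau$, then $D_{ij}\le Cq(j-i)^\alpha$.
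\end{theorem}

Condition \eqref{eq:frame} says that the level sets of $G$ move slowly. The number $\sigma$ does not depend on any Lipschitz constant of $G$. We also need a summation formula.

\begin{lemma}\label{lem:sum}
Suppose a $q$-path satisfies $qN^\alpha\le h$ and $D_{ij}\le h(\frac{j-i}N)^\alpha$ for all $i<j$. Put $\Delta=|y_N-y_0|+h$ and $r=\sqrt{S\Delta}$. Then $|y_j-y_0|\le\Delta$ and $\|x_i-x_j\|\le3r$, and every sequence $(u_j)$ satisfies
\[
\Big|\sum_{j<N}\eta_j\ip{u_j}{g_j}+\ip{u_0}{x_N-x_0}\Big|\le\|u_0\|\sqrt{qS}+C_\alpha r[u]_r .
\]
\end{lemma}

Both results are proved in Section \ref{sec:proof}.

\subsection{Conventions and Notations}

\begin{itemize}[leftmargin=*]
\item $\nabla$ is the gradient in $x$, and $K$ is a fixed closed ball.
\item $C$ and $c$ are positive deterministic constants that may change between occurrences. They may depend on $f$, $K$ and the fixed parameters, but not on $t$.
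\end{itemize}

\begin{assumption}\label{ass}
\textup{(i)} $f:\R^n\to\R$ has subanalytic graph. \textup{(ii)} $f$ has order $\nu\in[0,2)$, and $n\ge2$ if $\nu=0$. \textup{(iii)} The parameters follow \eqref{eq:sched}.
\end{assumption}

\section{Convergence Analysis for SZGD}

The method is recorded in Algorithm \ref{alg}, and Theorem \ref{thm:main} is our main result.

\begin{algorithm}[h]
\caption{SZGD with polynomial schedules}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_1\in\R^n$, $k\in\{1,\dots,n\}$, and $\eta,\delta,a,b$ as in \eqref{eq:sched}.
\FOR{$t=1,2,\dots$}
\STATE Draw a uniform orthonormal $k$-frame and form $\widehat g_t$ with $\delta_t=\delta t^{-b}$.
\STATE $x_{t+1}=x_t-\eta t^{-a}\widehat g_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $a-(1-\nu)_+b>\frac12$, then almost surely $\{x_t\}$ either is unbounded or converges to a critical point.
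\item The same conclusion holds if $\nu>0$, $(2-\nu)b\le a$, and the critical points are isolated.
\item Let $\nu>0$ and $(2-\nu)b\le a$. Let $x^*$ be a strict local minimizer with \Loj exponent $\theta$, and let
\[
0<\beta<\nu b,\qquad(2\theta-1)\beta\le1-a .
\]
There is $\mu>0$ such that, for every $t_1$, with $\Omega=\{\|x_t-x^*\|\le\mu\text{ for all }t\ge t_1\}$,
\[
(f(x_t)-f(x^*))\mathbf 1_\Omega=O(t^{-\beta})
\]
almost surely and in expectation. In particular, the almost sure rate holds on $\{x_t\to x^*\}$.
\end{enumerate}
\end{theorem}

Section \ref{sec:asymp} proves (a) and (b). Section \ref{sec:rate} proves (c), and Section \ref{sec:ratex} gives the rate of the iterates.

\subsection{Asymptotic Convergence}\label{sec:asymp}

It suffices to treat runs that stay in $K$. For (a), we view SZGD as an unbiased gradient method for the moving function $F(\cdot,t)$. We build a bounded potential that pays for the distance traveled. Put
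\[
\alpha=\tfrac14\big(a-(1-\nu)_+b-\tfrac12\big)\in(0,\tfrac18),\qquad\gamma=1-\alpha/10,
\]
and define the following functions of $t$:
\[
h=\frac{t^{-\alpha}}{t\eta_t},\qquad q=t^{-2\alpha}h,\qquad L=\frac{t^{-\alpha/2}}h,\qquad M=\frac{t^{-3\alpha/4}}h .
\]
For large $t$ we have $1/t\le h\le1$ and $1\le M\le t$. Moreover,
\begin{equation}\label{eq:small}
Lh^\gamma\to0,\qquad(\log t)^2\eta_t\delta_t^{-2(1-\nu)_+}+1/t=o(q).
\end{equation}
Let $|F|\le H$ on $K$. The first lemma measures how far one must travel to cross a band of height $h$.

\begin{lemma}\label{lem:phi}
For large $t$ and $|y|\le H+3$ there is a definable function $m(y,t)\in[1,M]$ such that $\varphi(y,t)=\int_{-H-3}^ym(y',t)\,dy'$ is definable and uniformly bounded, and the following holds. For $|y|\le H+1$ let
\[
\rho(y,t)=\inf_{y\le y'\le y+h}m(y',t).
\]
If $\rho(y,t)<M$, then any $2^n$ points $z_i\in K$ with $|F(z_i,t)-y|\le9h$ admit vectors $u_i$ with
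\[
\|u_i\|\le2\rho(y,t),\qquad\|u_i-u_j\|\le L\|z_i-z_j\|^\gamma,\qquad\ip{u_i}{\nabla F(z_i,t)}\ge\tfrac12 .
\]
\end{lemma}

\begin{proof}
Call $A\ge0$ sufficient at $(y,t)$ if any $2^n$ points of $K$ admit vectors of norm at most $A$ that satisfy the second inequality, and satisfy the third whenever $|F(z_i,t)-y|\le10h$. Let $A_0(y,t)$ be the infimum of the sufficient numbers, capped at $M$. Choose definably points $z_i(y,t)$ witnessing that $A_0/2$ is not sufficient. Where $A_0=0$, take a fixed tuple.

Let $E_t$ be the set of $y$ at which these points are not differentiable in $y$, or at which one of the curves $\phi=z_i-z_j$ and $\phi=F(z_i,t)-y$ has $\|\partial_y\phi\|>L\|\phi\|^\gamma$. By \ref{F:var}, $E_t$ has measure at most $C/L$. Off $E_t$, the vectors $u_i=\partial_yz_i$ satisfy the second inequality. They also satisfy the third where required, since $L(10h)^\gamma\le\frac12$. Hence $A_0\le2\max_i\|\partial_yz_i\|$ off $E_t$.

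Put $m=M$ on $E_t$, and $m=\min\{M,1+2\sum_i\|\partial_yz_i\|_1\}$ elsewhere. Then $\varphi\le CM/L+C\le C$. On each of boundedly many intervals, $m$ is a constant plus a signed sum of derivatives of coordinates of the $2z_i$. So $\varphi$ is definable. Wherever $m<M$ we have $A_0<m<M$, so $m$ is sufficient. Apply this at some $y'\in[y,y+h]$ with $m(y',t)<\min\{M,2\rho\}$.
\end{proof}

The next lemma shows that every band can be followed in time at an integrable speed.

\begin{lemma}\label{lem:move}
There are an integer $d$ and a definable function $w(t)\in[t^{-\alpha/4},1]$, with $\int^\infty w(t)\,dt/t<\infty$, such that the following holds for large $t$ and $|y|\le H+1$. There is a polynomial $P$ of degree at most $d$, with $P(0)=y$, for which, setting
\[
I=[0,t^{-\alpha/2}],\quad G(x,\tau)=F(x,t+t\tau)-P(\tau),\quad\mathcal B=\{(x,\tau)\in K\times I:|G|\le3h\},
\]
\begin{enumerate}[label=\textup{(\roman*)}]
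\item $|P'|\le1$ and $|\varphi(P(\tau),t+t\tau)-\varphi(y,t)|\le w\tau+t^{-2}$ on $I$;
\item some field $W:\mathcal B\to\R^n$ has $\|W\|\le w$, $\gamma$-H\"older constant at most $C$, and $|\partial_\tau G+\ip W{\nabla G}|\le h^\gamma$;
\item if $\rho(y,t)<M$, some field $u:\mathcal B\to\R^n$ has $\|u\|\le3\rho(y,t)$, $\gamma$-H\"older constant at most $CL$, and $\ip u{\nabla G}\ge\frac12$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Theorem \ref{thm:fs}, it suffices to obtain (ii) and (iii) on every set of $2^n$ points of $\mathcal B$, with H\"older constants $1$ and $3L$. In this form all the conditions are definable. Let $w_0(y,t)$ be the infimum of the $w$ for which some $P$ satisfies them, capped at $1$. Let $w_1(t)=\sup_yw_0(y,t)$. We show that $\int^\infty w_1\,dt/t<\infty$. Then $w_1\to0$, and $w=2w_1+t^{-\alpha/4}$ works.

We may assume that $w_1>0$ eventually. Choose a definable $y(t)$ with $w_0(y(t),t)\ge w_1(t)/2$. Let $P$ be the Taylor polynomial of $\tau\mapsto y(t+t\tau)$ at $0$. By \ref{F:germ}, for $d\ge20/\alpha$ it approximates this function and its derivative within $t^{-10}$ on $I$. With this $P$ and $w=w_1/4$, one fixed condition among (i)--(iii) fails for all large $t$.

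Let $\Phi(t)=\varphi(y(t),t)$. Since $\varphi$ is $M$-Lipschitz in $y$, \ref{F:germ} shows that (i) holds when $w\ge t|\Phi'(t)|$. So if (i) fails, then $w_1\le4t|\Phi'|$, and we are done.

Otherwise choose definably points $(z_i(t),\tau_i(t))\in\mathcal B$ witnessing the failure. The times $t_i=t+t\tau_i(t)$ are eventually increasing in $t$. Hence there are bounded definable curves $X_i$ with $X_i(t_i)=z_i(t)$. The functions $e_i(s)=F(X_i(s),s)-y(s)$ satisfy $|e_i(s)|\le4h(s)$ for large $s$. By \ref{F:germ},
\begin{equation}\label{eq:sync}
\|X_i(t_i)-X_j(t_i)\|\le\|z_i-z_j\|+o(1)|\tau_i-\tau_j| .
\end{equation}

For (ii), take $W_i=tX_i'(t_i)$. Again by \ref{F:germ},
\begin{align*}
(\partial_\tau G+\ip{W_i}{\nabla G})(z_i,\tau_i)&=te_i'(t_i)+O(t^{-10})=o(h^\gamma),\\
\|W_i-W_j\|&\le o(1)\big(\|X_i(t_i)-X_j(t_i)\|^\gamma+|\tau_i-\tau_j|\big).
\end{align*}
In view of \eqref{eq:sync}, only the norm bound can fail. In that case $w_1\le4t\max_i\|X_i'(t)\|$, and we are done.

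Finally, suppose (iii) fails. Then $\bar\rho(s):=\rho(y(s),s)<M(s)$ for large $s$. Choose definably the vectors $U_i(s)$ that Lemma \ref{lem:phi} gives for the points $X_i(s)$ at time $s$. Put $u_i=U_i(t_i)$, so that $\ip{u_i}{\nabla G(z_i,\tau_i)}\ge\frac12$.

Applying \ref{F:germ} to the bounded function $\log\bar\rho(s)/\log s$ gives $\bar\rho(t_i)/\bar\rho(t)\to1$. Thus $\|u_i\|\le3\bar\rho(t)$. Applying it to $U_j/M$ gives $\|U_j(t_i)-U_j(t_j)\|\le CM|\tau_i-\tau_j|$. Since $M=o(L)$, \eqref{eq:sync} shows that the $u_i$ have H\"older constant at most $3L$. So (iii) does not fail.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $\sigma$ be given by Theorem \ref{thm:descent} for the family of functions $F(x,t+N\tau)-P(N\tau/t)$, with $t,N$ real and $\deg P\le d$. Put
\[
\eps=\sigma/2,\qquad\lambda=\eps^2t^{-\alpha}/w^2,\qquad R=\lambda w/\eps .
\]
Then $2\lambda\le t^{-\alpha/2}$, $\lambda t\to\infty$, $R^2=\lambda t^{-\alpha}$ and $R/h<M$.

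\emph{Step 1: the potential.} Let
\[
\psi(y,t)=\int_{-H-3}^y\min\{m(y',t),R/h\}\,dy',\qquad\Psi_t=\psi(F(x_t,t),t).
\]
Like $\varphi$, the function $\psi$ is bounded and definable. We can write $\psi(y,t)=\chi(\varphi(y,t),t)$, where $\chi$ is bounded, definable and $1$-Lipschitz in its first argument on a fixed interval $[0,C]$. Here $\chi$ is extended as a constant beyond the range of $\varphi$.

Let $\tilde w(t)$ be the supremum of $t|\chi(z,t')-\chi(z,t)|/(t'-t)$ over $z$ and $t'\in(t,2t]$, capped at $1$. Choose definable $z(t),t'(t)$ attaining at least half of it, and put $Z(t)=\chi(z(t),t)$. By \ref{F:germ},
\[
|\chi(z(t),t')-Z(t)|\le|z(t')-z(t)|+|Z(t')-Z(t)|\le(t'-t)(|z'(t)|+|Z'(t)|).
\]
So $\int^\infty\tilde w\,dt/t<\infty$, and the cap is eventually inactive. With Lemma \ref{lem:move}(i) we obtain
\begin{equation}\label{eq:drift}
\psi(P(\tau),t+t\tau)\le\psi(y,t)+(w+\tilde w)\tau+t^{-2}.
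\end{equation}

\emph{Step 2: one window.} Start at a large $t\ge T_0$, and apply Lemma \ref{lem:move} with $y=F(x_t,t)-h$. Let $p_j=(x_{t+j},j/t)$ and $y_j=G(p_j)$, so that $y_0=h$. Let $N$ be the first $j$ with $y_j\notin(0,2h)$ or $j\ge\lambda t$.

By Propositions \ref{prop:noise} and \ref{prop:smooth} and \eqref{eq:small}, the window is a $q$-path of $G(x,N\tau/t)$ with $\ell=0$. All the $p_j$ lie in $\mathcal B$. Put $\lambda'=N/t\le2\lambda$ and $r=\sqrt{hS}$. Since $\frac12\lambda't^{-\alpha}\le r^2\le\lambda't^{-\alpha}$,
\[
1/t\le r\le2R,\qquad\lambda'\le\sigma r/w\le t^{\alpha/4}r .
\]
Hence the values along the path of any field with $\gamma$-H\"older constant $A$ satisfy
\begin{equation}\label{eq:holder}
[\,\cdot\,]_r\le A(t^{\alpha/4}r)^\gamma\le At^{\alpha/4+\alpha/10}r .
\end{equation}
Take $W_j=\lambda'W(p_j)$. Then $\|W_j\|\le\sigma r$ and $[W]_r=o(r)$, and the last quantity in \eqref{eq:frame} is at most $\lambda'h^\gamma=o(h)$. Also $qN^\alpha=o(h)$. So Theorem \ref{thm:descent} applies. It gives $y_j\le\frac32h$ and $\|x_{t+j}-x_t\|\le Cr$ for $j\le N$. In particular, either $y_N\le0$ or $\lambda'\ge\lambda$.

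\emph{Step 3: the potential pays for the window.} With $\rho=\rho(y,t)$, we claim that
\begin{equation}\label{eq:r}
r\le C\min\{\rho h,R\}.
\end{equation}
This is clear if $\rho h\ge R$. Otherwise $\rho<M$, and we apply Lemma \ref{lem:sum} to $u_j=u(p_j)$. The radius in that lemma is between $r$ and $2r$. By \eqref{eq:holder} and $r^2=hS$,
\[
S/2\le C\rho r+CLt^{\alpha/4+\alpha/10}r^2=C\rho r+o(S).
\]
Thus $r^2/h\le C\rho r$, which proves \eqref{eq:r}.

Now $\Psi_t=\psi(y+h,t)\ge\psi(y,t)+\min\{\rho h,R\}$. If $y_N\le0$, then $\Psi_{t+N}\le\psi(P(\lambda'),t+N)$. Otherwise $\lambda'\ge\lambda$, and the same bound holds with an extra term $CR\le Cw\lambda'$. For the latter we use that $\psi(\cdot,t+N)$ is $CR/h$-Lipschitz. This holds because $w(t+N)/w(t)\to1$, by \ref{F:germ} applied to $\log w/\log t$. Together with \eqref{eq:drift} and \eqref{eq:r}, this gives
\[
c\max_{j\le N}\|x_{t+j}-x_t\|\le\Psi_t-\Psi_{t+N}+C(w(t)+\tilde w(t))\frac Nt+t^{-2}.
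\]
Sum over consecutive windows. The bounded potential telescopes. The middle terms total at most $C\sum_l(w+\tilde w)(2^l)<\infty$, since $w+\tilde w$ is eventually nonincreasing. Hence $\{x_t\}$ is Cauchy.

If the limit were not critical, some vector $e$ would satisfy $\ip e{g_s}\ge1$ for all large $s$. Proposition \ref{prop:noise} on $[t,2t]$ would then give $S\le\|e\|(\|x_{2t}-x_t\|+\sqrt{qS})$. This is impossible, because $S\to\infty$ and $q\to0$.
\end{proof}

For (b) and (c) we compare the iterates with $f$ itself.

\begin{proposition}\label{prop:path}
Let $\nu>0$ and $(2-\nu)b\le a$. Let $t\ge T_0$ be large, and let $x_t,\dots,x_{2t}\in K$. If $\nu\le1$, put $\Gamma=\delta_t^{\nu-1}$. If $\nu>1$, let $\Gamma\le C$ be any bound for $\delta_t^{\nu-1}$ and for $\|\nabla f(x_s)\|$, $t\le s\le2t$. Then every stretch of $x_t,\dots,x_{2t}$ is a $q$-path of $f$ with
\[
q=C(\log t)^2\,\Gamma(\delta_t+\eta_t\Gamma).
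\]
\end{proposition}

\begin{proof}
Take $\ell=\delta_t$ and $\pi_s$ uniform on $B(x_s,\delta_s)$. The oscillation of $f$ on $B(x_s,\ell)$ is at most $C\Gamma\delta_t$, so $\Gamma_s\le C\Gamma$. Propositions \ref{prop:noise} and \ref{prop:smooth} give (P2) and (P3).

Each step has length at most $C\eta_t\Gamma$, and $\eta_t\le C\delta_t^{2-\nu}$. So a step changes $f$ by at most $C\delta_t^\nu$ if $\nu\le1$. If $\nu>1$, the change is at most $C(\eta_t\Gamma^2+(\eta_t\Gamma)^\nu)\le C\eta_t\Gamma^2$. This gives (P1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
In Proposition \ref{prop:path}, take $\Gamma$ constant if $\nu>1$. Then $q\le t^{-2\alpha}$ for some small $\alpha>0$. Theorem \ref{thm:descent} gives $f(x_s)\le f(x_t)+Ct^{-\alpha}$ for $s\in[t,2t]$. Summing over doublings extends this to all $s\ge t$. So $f(x_t)$ converges.

By Theorem \ref{thm:descent} again, windows with $1\le S\le2$ have diameter tending to zero. If a limit point were not critical, we would have $\ip e{g_s}\ge1$, for a fixed $e$, throughout infinitely many such windows. This contradicts (P2). Since the steps vanish, the set of limit points is connected. It consists of isolated points, so it is a singleton.
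\end{proof}

\subsection{Convergence Rate of $\{f(x_t)\}$}\label{sec:rate}

Let $x^*$ be as in Theorem \ref{thm:main}(c). Normalize $f(x^*)=0$ and take $K=B(x^*,1)$.

\begin{lemma}\label{lem:field}
Near $x^*$ we have $\|x-x^*\|\le Cf(x)^{1-\theta}$. Moreover, for every small $\eps>0$ there is a $C$-Lipschitz field $u$ with $u(x^*)=0$ and
\[
|\ip u{\nabla f}-\eps|\le C|f-\eps|
\]
at all points of $K$ near which $f$ is $C^1$.
\end{lemma}

\begin{proof}
The first claim is the standard error bound. For $x$ near $x^*$, minimize $f(z)^{1-\theta}+c\|z-x\|$ over a small ball around $x^*$. A minimizer $z$ satisfies $c\|z-x\|\le f(x)^{1-\theta}$, so it is interior. If $z\ne x^*$, then $(1-\theta)f(z)^{-\theta}\|g\|\le c$ for some $g\in\partial f(z)$. For small $c$ this violates the \Loj inequality. So $z=x^*$.

For the second claim, let $A(\eps)\in[0,\infty]$ be the infimum of the constants that work on every set consisting of $x^*$ and $2^n$ of the points in question. This function is globally subanalytic. By Theorem \ref{thm:fs}, it suffices to show that it is bounded as $\eps\downarrow0$. If it is not, choose globally subanalytic points $z_i(\eps)$ on which the constant $\min\{A(\eps)/2,1/\eps\}\to\infty$ fails. Apply \ref{F:pui} to $z_i-z_j$, $z_i-x^*$ and $f(z_i)-\eps$. It shows that the vectors $u_i=\eps z_i'(\eps)$ work with a bounded constant, a contradiction.
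\end{proof}

\begin{proposition}\label{prop:loj}
Consider a path from Proposition \ref{prop:path} that starts close enough to $x^*$ and whose balls lie in $K$. With $\eps=y_0$,
\[
y_N\le\eps-c\min\{\eps,S\eps^{2\theta}\}+CqN^\alpha .
\]
\end{proposition}

\begin{proof}
Theorem \ref{thm:descent} settles the case $\eps=0$, and it shows that Lemma \ref{lem:sum} applies with $h=CqN^\alpha$. Let $u_j=u(x_j)$, with $u$ from Lemma \ref{lem:field}. Then $\|u_0\|\le C\eps^{1-\theta}$ and $[u]_r\le Cr$. By (P3),
\[
\ip{u_j}{g_j}\ge\int\ip u{\nabla f}\,d\pi_j-C\ell\int\|\nabla f\|\,d\pi_j\ge\eps-C\Delta .
\]
Lemma \ref{lem:sum} now gives $\eps S\le C\eps^{1-\theta}\sqrt{S\Delta}+CS\Delta$. Hence $\Delta\ge c\min\{\eps,S\eps^{2\theta}\}$. Finally, $y_N-y_0\le h$ implies $\Delta\le y_0-y_N+3h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Choose $\mu<\frac12$ so small that the preceding results apply on $B(x^*,\mu)$ and $0\le f\le1$ there. Work on $\Omega$ with $t\ge T:=\max\{T_0,t_1,C\}$. Put $E_t=\sup_{s\ge t}f(x_s)$ and $B_t=E_t+t^{-\beta}$.

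If $\nu>1$, nonnegativity of $f$ near $x^*$ and the H\"older bound on $\nabla f$ give $\|\nabla f\|\le Cf^{1-1/\nu}$. So we may take $\Gamma=CB_t^{1-1/\nu}$ in Proposition \ref{prop:path}, which yields
\[
q\le C(\log t)^2B_t\big[(\delta_t^\nu/B_t)^{1/\nu}+(\delta_t^\nu/B_t)^{(2-\nu)/\nu}\big].
\]
If $\nu\le1$, then $q\le C(\log t)^2\delta_t^\nu$. Since $\beta<\nu b$, in both cases $q\le t^{-2\alpha}B_t$ for a fixed small $\alpha>0$.

Let $c<1$ be the constant of Proposition \ref{prop:loj}, and fix $J$ with $(1-c)^J\le2^{-\beta-2}$. For $s\ge2t$, cut $[\lceil s/2\rceil,s]$ into $J$ nearly equal pieces. Each has $S\ge t^{1-a}/C$. Since $(2\theta-1)\beta\le1-a$, there is a constant $A$ such that $S\eps^{2\theta}\ge\eps$ whenever $At^{-\beta}\le\eps\le1$. Each piece therefore satisfies
\[
y_N\le(1-c)y_0+At^{-\beta}+Ct^{-\alpha}B_t .
\]
Compose the $J$ pieces and take the supremum over $s$. For large $t$ this gives
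\[
E_{2t}\le2^{-\beta-1}E_t+Ct^{-\beta}.
\]
Iteration yields $E_t\le C(T/t)^\beta$. This bound is trivial for $t_1\le t<T$. Both claims follow, since $\E[T^\beta]<\infty$.
\end{proof}

\subsection{Convergence Rate of $\{x_t\}$}\label{sec:ratex}

\begin{theorem}
In the setting of Theorem \ref{thm:main}(c), $\|x_t-x^*\|\mathbf 1_\Omega=O(t^{-(1-\theta)\beta})$ almost surely and in expectation.
\end{theorem}

\begin{proof}
Combine Theorem \ref{thm:main}(c), the error bound in Lemma \ref{lem:field}, and Jensen's inequality.
\end{proof}

\begin{remark}
An $L$-smooth function has every order $\nu<2$. For $\theta>\frac12$ and large $b$, we then get the rates $S_{1t}^{1/(1-2\theta)}$ and $S_{1t}^{(1-\theta)/(1-2\theta)}$. These are the rates of \cite{wf}, measured in accumulated step size. Their test functions $(x^\top Qx)^{3/4}$ and $(x^\top Qx)^{1/4}$, with $Q\succ0$, have $(\nu,\theta)=(\frac32,\frac13)$ and $(\frac12,0)$. Suitable schedules give every $\beta<3$ for the first and every $\beta<\frac13$ for the second.
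\end{remark}

\section{Sharpness}

Let $\phi_\nu(s)=s^\nu$ for $s\ge0$, and $\phi_\nu(s)=2|s|^\nu$ for $s<0$.

\begin{proposition}
Let $\nu\in(0,1]$, $(2-\nu)b\le a$ and $a-(1-\nu)b\le\frac12$. Run SZGD with $k=1$ on $f(x)=\phi_\nu(\|x\|-1)$ in $\R^2$, starting on the unit circle. For suitably small $\delta$ and $\eta$, the run is bounded and almost surely does not converge.
\end{proposition}

Taking $\nu$ small, we see that Theorem \ref{thm:main}(a) for order $0$ fails whenever $a-b<\frac12$ and $2b\le a$.

\begin{proof}
Write $x_{t+1}=x_t-m_tv_t$ and $d_t=\|x_t\|-1$. Choose $\delta$ and then $\eta$ small, so that $|m_t|\le C\eta_t\delta_t^{\nu-1}\le\delta_t$. Suppose $2\delta_t\le|d_t|\le\frac12$. Then $m_t$ has the sign of $d_t\ip{x_t}{v_t}$, and $|m_t|\le|\ip{x_t}{v_t}|$. So $d_{t+1}$ lies between $0$ and $d_t$. By induction, $|d_s|\le\max\{|d_t|,3\delta_t\}$ for $s\ge t$, and the run is bounded.

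Consider a run with $x_t\to\bar x$. If $|d_s|\ge2\delta_s$ throughout a late window $[t,2t]$, then $\ip{\bar x}{g_s}$ has constant sign there and is bounded away from zero. This contradicts Proposition \ref{prop:noise}. Hence $d_t=O(\delta_t)$.

By reflection symmetry, the lifted polar angle of $x_t$ is a martingale with bounded increments. On the run above, its conditional variance is
\[
\eta_t^2\delta_t^{2\nu-2}\big(V(d_t/\delta_t)+o(1)\big),\qquad V(u)=\E_v\big[(\phi_\nu(u+v_1)-\phi_\nu(u-v_1))^2v_2^2\big].
\]
The function $V$ is continuous. It is positive because $\phi_\nu$ is not locally symmetric about any point. So the conditional variances have infinite sum. Almost surely, a martingale with bounded increments does not converge on that event.
\end{proof}

\begin{proposition}
Let $\nu\in(0,2)$, $\theta\in(\frac12,1)$ and $(2-\nu)b\le a$. Put $\bar\beta=\min\{\nu b,\frac{1-a}{2\theta-1}\}$. For every $\beta>\bar\beta$ there is an instance satisfying Assumption \ref{ass} in which $x_t$ converges to a strict minimizer $x^*$ with \Loj exponent $\theta$, but $f(x_t)-f(x^*)\ne O(t^{-\beta})$.
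\end{proposition}

\begin{proof}
Increasing $\nu$ and decreasing $\theta$ slightly, we may assume that both are rational. Take $n=k=1$, so that SZGD is deterministic.

Suppose $\bar\beta=\nu b$, and let $f=\phi_\nu$. It has exponent $\theta$ at $0$, because $\nu\theta\ge\nu-1$. For large $t$, steps have length at most $\max\{1,|x_t|\}$, and they point toward $0$ when $|x_t|\ge1$. So the run is bounded, and $x_t\to0$ by Theorem \ref{thm:main}(b). If $x_t=o(\delta_t)$, then $\widehat g_t=-(\frac12+o(1))\delta_t^{\nu-1}$. This forces $x_{2t}-x_t\ge ct\eta_t\delta_t^{\nu-1}\gg\delta_t$, a contradiction. Thus $f(x_t)\ne o(t^{-\nu b})$.

Otherwise let $f=|x|^p$ with $p=1/(1-\theta)>2$. Take $x_1=1$, $\delta\le1$ and $\eta$ small. For $x_t>0$,
\[
0\le\widehat g_t\le Cx_t(x_t^{p-2}+\delta_t^{p-2}).
\]
So $x_t$ is positive and decreasing, and it tends to $0$ by Theorem \ref{thm:main}(b). The numbers $z_t=x_t^{2-p}$ satisfy $z_{t+1}\le(1+C\eta_t\delta_t^{p-2})z_t+C\eta_t$. Since $1-a\le\nu b(p-2)/p<b(p-2)$, the series $\sum\eta_t\delta_t^{p-2}$ converges. Hence $z_t=O(t^{1-a})$, that is, $f(x_t)\ge ct^{-(1-a)/(2\theta-1)}$.
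\end{proof}

\section{Proof of Theorem \ref{thm:descent}}\label{sec:proof}

\begin{proof}[Proof of Lemma \ref{lem:sum}]
The hypothesis gives $y_N-h\le y_j\le y_0+h$, and the first two claims follow.

For $0\le l\le\lceil\log_2N\rceil$, partition $[0,N]$ at the points $\lfloor iN2^{-l}\rfloor$. These partitions are nested. A cell $I=[i,j]$ of level $l$ has $j-i\le3N2^{-l}$ and $S_{ij}\le6S2^{-l}$. Therefore
\[
\|x_j-x_i\|^2\le12S2^{-l}\big(y_i-y_j+3h2^{-l\alpha}\big).
\]
Put $d_I=(\|x_j-x_i\|+\sqrt{qS_{ij}})/r+(j-i)/N$. Telescoping the last display and using $q\le hN^{-\alpha}$, we get $\sum_Id_I^2\le C2^{-l\alpha}$ at level $l$.

Let $R_l=\sum_{I=[i,j]}\ip{u_i}{\sum_{i\le s<j}\eta_sg_s}$. By (P2), the inner sum has norm at most $rd_I$. Splitting a cell into $I,I'$ thus changes the total by at most $r[u]_rd_I^\gamma d_{I'}$. By H\"older's inequality,
\[
|R_l-R_{l-1}|\le r[u]_r\sum_Id_I^{1+\gamma}\le Cr[u]_r\,2^{l(1-\gamma-\alpha(1+\gamma))/2}.
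\]
This is summable in $l$. At the last level, $R_l=\sum_j\eta_j\ip{u_j}{g_j}$. At the first, (P2) gives $|R_0+\ip{u_0}{x_N-x_0}|\le\|u_0\|\sqrt{qS}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:descent}]
The last sentence of the theorem is the case $W_j=0$, $h=qN^\alpha/\sigma$. For the main claim, suppose there are counterexamples, indexed by $m$, with $\sigma\to0$.

\emph{Step 1: normalization.} In each counterexample, choose $i<j$ maximizing $D_{ij}/(j-i)^\alpha$, and let $h'=D_{ij}$. Let $j'$ be the first index in $(i,j]$ with $y_{j'}\le y_i-h'$, or $j'=j$ if there is none. Keep only the stretch $[i,j']$, and let $\lambda=(j'-i)/N$. Then
\[
h'\ge h\lambda^\alpha/2,\qquad r':=\sqrt{h'S_{ij'}}\ge\lambda r/2 .
\]
After an affine change of $\tau$, the stretch therefore satisfies the hypotheses with $h'$, $r'$, $\lambda W$ and $2\sigma$. We also have
\[
y_{j'}-y_i+\|x_{j'}-x_i\|^2/S_{ij'}\ge h'.
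\]
This is clear if $j'=j$. Otherwise the left side equals $2D_{ij'}+y_i-y_{j'}$, and $D_{ij'}\ge D_{ij}-D_{j'j}\ge0$ by the Cauchy--Schwarz inequality and maximality.

Translate, and divide positions by $r'$, values by $h'$ and weights by $S_{ij'}$. The rescaled functions $G_m$ still lie in one definable family. We now have $x_0=0$, $y_0=0$, $S=1$, condition \eqref{eq:frame} with right-hand sides $o(1)$, and
\begin{equation}\label{eq:norm}
qN^\alpha\to0,\qquad|y_j|\le2,\qquad D_{ij}\le\Big(\frac{j-i}N\Big)^\alpha,\qquad y_N+\|x_N\|^2\ge1 .
\end{equation}
In particular $\|x_j\|<3$. By (P1), $1\le2qN$, so $N\to\infty$. If $\ell\ge3$, then (P2) and (P3) give $|y_N|\le q$ and $\|x_N\|\le\sqrt q+q$, contrary to \eqref{eq:norm}. So $\ell<3$.

Fix a nonprincipal ultrafilter $\mathcal U$, and take all limits in $m$ along it. For $s\in[0,1]$, let $j(s)=\max\{j:S_{0j}\le s\}$ and
\[
Z(s)=(X(s),\tau(s),Y(s))=\lim_m\,(x_{j(s)},\,j(s)/N,\,y_{j(s)}).
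\]
Then $Z(0)=0$ and $Y(1)+\|X(1)\|^2\ge1$. Increments from $s$ to $s+\Delta s>s$ satisfy
\begin{equation}\label{eq:inc}
\|\Delta X\|^2\le10\,\Delta s,\qquad0\le\Delta\tau\le2\,\Delta s,\qquad\Delta Y\le2(\Delta s)^\alpha .
\end{equation}

\emph{Step 2: feasible directions.} Let $A_m$ be the set of $p\in\R^{n+1}$ near which $G_m$ is $C^1$ and for which $\|p\|\le10$ and $|G_m(p)|\le10$. Let $z=(p_0,y)$ and $\xi=(\xi_x,\xi_\tau,\xi_y)$ belong to $\R^{n+2}$. Call $\xi$ \emph{$(m,L)$-feasible} at $z$ if any points $p_1,\dots,p_{2^{n+1}}\in A_m$ admit vectors $U_i\in\R^{n+1}$ such that, with $U_0=(\xi_x,\xi_\tau)$,
\[
\|U_i-U_j\|\le L\|p_i-p_j\|^\gamma\quad(i,j\ge0),\qquad|dG_m(p_i)U_i-\xi_y|\le L|G_m(p_i)-y|^\gamma\quad(i\ge1).
\]
Call $\xi$ \emph{feasible} at $z$ if, for some $L$, this holds for $\mathcal U$-almost all $m$. By \ref{F:ms}, the feasible pairs $(z,\xi)$ form a definable set.

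The velocity of a bounded definable $C^1$ curve $z(\cdot)$ cannot be infeasible on a whole interval. To see this, consider the parameters at which $z'$ is not $(m,L)$-feasible, and choose witnesses $p_i$ definably. The vectors $U_i=p_i'$ fail there. So, with finitely many exceptions, $\|\phi'\|>L\|\phi\|^\gamma$ for one of the curves $\phi=p_i-p_j$ or $\phi=G_m(p_i)-y$. By \ref{F:var}, these parameters form at most $C$ intervals of length at most $C/L$, where the integer $C$ does not depend on $m$ or $L$. If $C+1$ distinct parameters were infeasible, then for each $L$ they would all fail for one common $m$. For large $L$ this is impossible.

Now let $\mathcal M$ be a bounded $C^1$ cell of dimension $d\ge1$, parametrized definably by $(0,1)^d$. The set where the $i$th coordinate velocity is infeasible contains no segment in the $i$th direction. So it has dimension less than $d$. By induction on dimension, $B(0,10)\subset\R^{n+2}$ is covered by finitely many sets $\mathcal M^\circ$ with the following property. Each lies in a $C^1$ cell $\mathcal M$, and feasible vectors span $T_z\mathcal M$ at every $z\in\mathcal M^\circ$.

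\emph{Step 3: the limit equation.} Let $\xi$ be feasible at $Z(s)$. We claim that, with $\Lambda=|\Delta Y|+(\Delta s)^\alpha$,
\begin{equation}\label{eq:weak}
|\ip{\xi_x}{\Delta X}+\xi_y\Delta s|\le C_{s,\xi}\big(\Lambda^\gamma\Delta s+(\Lambda\,\Delta s)^{(1+\gamma)/2}\big).
\end{equation}
For $\mathcal U$-almost all $m$, Theorem \ref{thm:fs} gives a field $U=(U_x,U_\tau)$ on $\R^{n+1}$ with $\gamma$-H\"older constant $CL$. It equals $(\xi_x,\xi_\tau)$ at $(X(s),\tau(s))$, and $|dG_m\,U-\xi_y|\le L|G_m-Y(s)|^\gamma$ on $A_m$. Put
\[
p_j=(x_j,j/N),\qquad u_j=U_x(p_j)-U_\tau(p_j)W_j .
\]
By \eqref{eq:frame}, $\ip{u_j}{g_j}=\int dG_m(z,j/N)\,U(p_j)\,d\pi_j(z)+o(1)$. Replacing $U(p_j)$ by $U(z,j/N)$ costs nothing if $\ell=0$. If $\ell>0$, then $\partial_\tau G_m=0$, and by (P3) the cost is at most
\[
CL\ell^\gamma\int\|\nabla G_m\|\,d\pi_j\le CLq(q\eta_j)^{(\gamma-1)/2}\le CLq^{(1+\gamma)/2}N^{(1-\gamma)/2}\to0 .
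\]
Hence $|\ip{u_j}{g_j}-\xi_y|\le L|y_j-Y(s)|^\gamma+o(1)$, uniformly in $j$.

Apply Lemma \ref{lem:sum} to the stretch from $j(s)$ to $j(s+\Delta s)$. If it has $N'$ steps, take $h=(N'/N)^\alpha$. Its radius $r$ satisfies $N'/N\le2r$ and $\lim r^2\le C\Lambda\,\Delta s$. On the stretch, $[u]_r\le C_{s,\xi}r^\gamma$ and $|y_j-Y(s)|\le C\Lambda+o(1)$. Also $u_{j(s)}\to\xi_x$. Passing to the limit gives \eqref{eq:weak}.

\emph{Step 4: the contradiction.} Let $v=X(1)$ and
\[
\Phi(s)=Y(s)+2\ip v{X(s)}-\|v\|^2s .
\]
Then $\Phi(0)=0$ and $\Phi(1)\ge1$, and \eqref{eq:inc} gives $\Delta\Phi\le C(\Delta s)^\alpha$. For $e\in(0,1)$, put $s_e=\sup\{s:\Phi(s)\le e\}$. The one-sided bound, used on each side of $s_e$, shows that $s_e<1$ and $\Phi(s_e)=e$. So $e\mapsto s_e$ is strictly increasing, and it has a finite derivative almost everywhere.

Uncountably many such $e$ have $Z(s_e)$ in the same set $\mathcal M^\circ$. One of them, $e$, is the limit of a decreasing sequence $e_i$ of others. Consider the increments from $s_e$ to $s_{e_i}$ as $i\to\infty$. They satisfy
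\begin{equation}\label{eq:up}
\Delta\Phi=e_i-e>0,\qquad0<\Delta s=O(\Delta\Phi).
\end{equation}
Positivity of $\Delta\Phi$ and \eqref{eq:inc} give $|\Delta Y|=O((\Delta s)^\alpha)$. Since $(1+\alpha)(1+\gamma)>2$, the right side of \eqref{eq:weak} is $o(\Delta s)$. By linearity,
\begin{equation}\label{eq:tan}
\ip{\xi_x}{\Delta X}+\xi_y\Delta s=o(\|\xi\|\Delta s)\qquad\text{uniformly in }\xi\in T:=T_{Z(s_e)}\mathcal M .
\end{equation}
In particular, $\xi_x=0$ implies $\xi_y=0$ on $T$. So $|\xi_y|\le C\|\xi_x\|$ on $T$.

Let $\xi$ be the orthogonal projection of $\Delta Z$ onto $T$. Both endpoints lie on the $C^1$ manifold $\mathcal M$, so $\xi=\Delta Z+o(\|\Delta Z\|)$. It follows that $\|\Delta Z\|=O(\|\Delta X\|+\Delta s)$. Then \eqref{eq:tan} becomes
\[
\|\Delta X\|^2+\Delta Y\,\Delta s=o\big((\|\Delta X\|+\Delta s)^2\big).
\]
Since $|\Delta Y|=O(\|\Delta X\|+\Delta s)$, this forces $\|\Delta X\|=O(\Delta s)$. Therefore
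\[
\Delta\Phi\,\Delta s=-\|\Delta X-v\,\Delta s\|^2+o((\Delta s)^2).
\]
So $\Delta\Phi\le o(\Delta s)$, which contradicts \eqref{eq:up}.
\end{proof}

\section{Conclusion}

On subanalytic objectives, bounded runs of SZGD converge under the Kiefer--Wolfowitz variance condition alone, even when the objective has jumps and the granularity decays like an arbitrarily small power. For continuous objectives, the worst-case exponent at a strict local minimizer is determined by the schedules, the H\"older order and the \Loj exponent. Rates for discontinuous objectives, the endpoint $\beta=\nu b$, and explicit constants are not addressed here.

\end{document}
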